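# A Constant-Factor Approximation for Heterogeneous Fleet Routing and Demand Selection under an Emission Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najar, Barth and Strozecki introduced Maximum Feasible Vehicle Assignment (MFVA), in which a carrier with a mixed fleet omits as little demand as possible in order to meet an emission quota. Its core is the classical heterogeneous fixed fleet routing problem, where each vehicle has its own capacity and cost per unit distance and makes one trip. We give a deterministic polynomial-time 30-approximation for this problem with unit or splittable demands, in any metric, with any number of vehicle types and any bound on the omitted quantity. No capacity is exceeded. To our knowledge, this is the first constant ratio, even without omissions. For MFVA with unit demands, it yields a routing that omits no more than the optimum and emits at most 30 times the quota. Unless P = NP, the quota must be relaxed by a constant factor. Both results extend to unsplittable demands with relaxed capacities. We also show that one master route, computed without knowing the fleet or the quota, can be shortcut into a 31-approximate routing for every fleet.

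## 1 Introduction

Cities increasingly limit the emissions of delivery traffic. A carrier facing such a limit usually owns a few clean vehicles and some polluting ones, of various sizes. When the limit is tight, it must decide which demands to drop, which vehicle serves each remaining demand, and in what order.

Najar, Barth and Strozecki [19] formalized this task as MFVA. They separated it into an **assignment layer** and a **routing layer**, and compared metaheuristics with learning methods. Their one exact algorithm solves SHORTCUT, the restriction in which destinations are deleted from a fixed routing, and they showed that this restriction can be arbitrarily far from optimal. This leaves open whether demands can be selected with any worst-case guarantee, and whether the two layers can be separated without an unbounded loss. We answer both questions positively.

**Related Works.** Routing a limited fleet with vehicle-dependent capacities and distance costs goes back to Taillard [22]; see the survey [2]. We know of no earlier constant approximation ratio for it, although several of its special cases have one.

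- With identical vehicles it is capacitated vehicle routing [12, 3].
- With one vehicle and omissions it is the $k$-TSP problem [7].
- On a half-line it is scheduling on a machine of varying speed, which has an approximation scheme [18].
- On a star it is pure fixed charge transportation, where each charge is the product of a source weight and a sink weight. Chen, Li and Liang [5] obtain ratio 2 when all sink weights are equal, and rule out a constant ratio for arbitrary charges.

For vehicles of different speeds, Gørtz et al. [10] and Li [17] approximate the makespan within a constant. Their vehicles have equal capacities and may reload, so under a sum objective only the best vehicle would be used. Zhao and Xiao [23] obtain a constant ratio for limited fleets at several depots, with identical vehicles.

Several of our tools are borrowed. Grouping destinations by their distance to the hub appears in [10]. Concatenating tours at geometric scales, random offsets, and convex envelopes of prize-collecting trees come from work on minimum latency and $k$-MST [4, 8, 1, 6, 20]. Hochbaum [13] and Ishikawa [14] showed, for image labeling, that convex functions of differences plus arbitrary one-variable terms can be minimized exactly. The main new step here is to bring fleet assignment with hard capacities into that form.

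**Contributions.**

1. We give a 30-approximation for heterogeneous fixed fleet routing with unit or splittable demands. It respects the capacities and a given bound on omissions exactly (Theorem 1).
2. For MFVA, we omit no more than the optimum while emitting at most 30 times the quota. Each capacity is exceeded by less than one package, and not at all for unit demands (Theorem 2). Both relaxations are necessary (Appendix A.1). When some packages are too large for some vehicles, Appendix B gives a multiplicative bound on the loads.
3. We construct one master route whose subroutes give a 31-approximation for every fleet and every number of omissions (Theorem 3). Shortcutting a precomputed route is therefore sound, provided that the vehicles are assigned afterwards.

## 2 Problem Setting

We follow the notation of [19]. The hub is $0$ and the destinations are $[d]=\{1,\dots,d\}$. Destination $i$ requests a positive integer quantity $q(i)$. We put $n=\sum_i q(i)$ and $q_{\max}=\max_i q(i)$. The distance matrix $D$ is symmetric and satisfies the triangle inequality, and $D[0,i]>0$ for $i\in[d]$. The fleet $\mathcal V$ is given as a list. Vehicle $v$ has a positive integer capacity $Cap_v$, an emission factor $Ef_v\ge0$ and a cost factor $Cf_v\ge 0$. All numbers are rational and written in binary.

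A **route** leaves the hub, visits distinct destinations and returns. A **subroute** is obtained by deleting destinations, which never increases the length $\operatorname{len}$.

A **split routing** $R$ gives each vehicle $v$ one route $R_v$, possibly empty, and a positive integer amount to deliver at each destination of $R_v$. The load of $v$ is at most $Cap_v$, and destination $i$ receives at most $q(i)$ in total. The undelivered quantity is $\operatorname{Oq}(R)$, and $R$ is **complete** if $\operatorname{Oq}(R)=0$. We call $R$ a **routing** if every visited destination receives its whole quantity from one vehicle. For unit demands the two notions coincide.

Given weights $w_v\ge0$, let
$$W(R)=\sum_{v\in\mathcal V} w_v\operatorname{len}(R_v).$$
The weights $Ef_v$ give the emission $\operatorname{em}(R)$, and the weights $Cf_v$ give $\operatorname{cost}(R)$. For a quota $Q$, **MFVA** asks for a routing with $\operatorname{em}(R)\le Q$ that minimizes $\operatorname{Oq}(R)$, with ties broken by cost.

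Allowing $k$ omitted units is the same as adding a **dummy vehicle** of capacity $k$ and weight $0$. Sections 3 and 4 therefore minimize $W$ over complete split routings, in two layers.

**Routing Layer.** This layer sees only $D$ and $q$. It divides the destinations into rings around the hub and computes a convex price for serving a given quantity in each ring.

**Assignment Layer.** This layer sees the fleet and the rings with their prices. It decides how many units of each ring each vehicle serves.

Both layers round numbers to a **grid** $\{\sigma3^s:s\in\mathbb Z\}$ with offset $\sigma$. For $x\ge0$, let $S_\sigma(x)$ be the sum of all grid points smaller than $3x$. Let $\Sigma=\{201/200,202/200,\dots,600/200\}$.

**Lemma 1.** *For every $\sigma$ we have $S_\sigma(x)\le4.5x$. There is a distribution on $\Sigma$ such that $\mathbb E\,S_\sigma(x)\le2.75x$ for all $x\ge0$.*

*Proof.* The first bound is a geometric sum. For the second, draw $\sigma'\in(1,3]$ with density $1/(\sigma'\ln3)$. Then
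$$\mathbb E\,S_{\sigma'}(x)=\int_0^{3x}g\,\frac{dg}{g\ln3}=\frac{3x}{\ln3}.$$
Round $\sigma'$ up to $\sigma\in\Sigma$. This adds no term to the sum and multiplies each term by at most $1.005$. Finally, $3.015/\ln3<2.75$. ∎

## 3 Solving the Routing Layer

### 3.1 Rings

Fix an offset $\sigma$. Let $\rho_1<\dots<\rho_m$ be the grid points for which the **ring**
$$X_r=\{i\in[d]:\rho_r/3<D[0,i]\le\rho_r\}$$
is nonempty, and let $n_r$ be the total quantity of $X_r$. A route of length $L$ that visits $X_r$ has $L>2\rho_r/3$, so
$$\rho_1+\dots+\rho_r\le S_\sigma(L/2).\tag{1}$$

For an integer $0\le K\le n_r$, consider families of paths in $X_r\cup\{0\}$ that start at the hub and together visit a set of destinations of total quantity at least $K$. Let $\varphi_r(K)$ be the least total length of such a family. The next lemma allows us to price the rings independently.

**Lemma 2.** *If routes of total length $L$ together visit a quantity at least $K_r$ in each ring $X_r$, then $\sum_r\varphi_r(K_r)\le2L$.*

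*Proof.* We may treat each route separately and unite the resulting families. View a route of length $L$ as a circle of circumference $L$. Give height $0$ to the hub and height $D[0,i]$ to each visited destination $i$, and interpolate linearly. By the triangle inequality, the height is 1-Lipschitz.

Let $E_r$ be the set of points with height in $(\rho_r/6,\,3\rho_r/2]$. The ends of this interval have ratio 9, so every point lies in at most two sets $E_r$. It thus suffices to cover the visited destinations of $X_r$ by paths from the hub whose total length is at most the measure of $E_r$.

These destinations cut the circle into arcs. Consider the arc from $i'$ to $i$. If it lies in $E_r$, extend the path ending at $i'$ to $i$, at a cost no greater than the length of the arc. Otherwise, start a new path with the edge $(0,i)$. The arc through the hub is of the second kind, so the first destination does start a path.

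An arc of the second kind has length at least $D[0,i]$ inside $E_r$. Indeed, if it rises above $3\rho_r/2$, it crosses the heights $(\rho_r,3\rho_r/2]$ twice, which takes length at least $\rho_r\ge D[0,i]$. Otherwise it descends to $\rho_r/6$ and climbs back, which takes length at least
$$(D[0,i']-\rho_r/6)+(D[0,i]-\rho_r/6)\ge D[0,i].\qquad∎$$

### 3.2 A Convex Price for Each Ring

We use the following result.

**Fact** (Post and Swamy [20]). *Given a finite metric with a root and nonnegative vertex penalties, one can compute in polynomial time a tree $T$ containing the root with the following property. For every family of paths starting at the root, $\operatorname{len}(T)$ plus the penalty of the vertices outside $T$ is at most the total length of the paths plus the penalty of the vertices on none of them.*

**Lemma 3.** *For each ring we can compute in polynomial time a convex, nondecreasing, piecewise linear function $G_r$ on $[0,n_r]$, with integer breakpoints and $G_r(0)=0$, such that for every integer $1\le K\le n_r$:*

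*(a) $G_r(K)\le2.7\,\varphi_r(K)$;*

*(b) we can compute in polynomial time a walk $\Gamma_r(K)$ in $X_r\cup\{0\}$ that starts at the hub, visits a quantity at least $K$, and has length at most $G_r(K)+\rho_r$.*

*Proof.* Write $q(T)$ for the total quantity of the destinations of a tree $T$. For each value $\lambda=1.01^s\rho_r/(3n_r)$ with $s\in\mathbb Z_{\ge0}$ and $\lambda\le d\rho_r$, apply the Fact to $X_r\cup\{0\}$ with penalties $\lambda q(i)$. This gives polynomially many trees $T_\lambda$, and each satisfies
$$\operatorname{len}(T_\lambda)-\lambda q(T_\lambda)\le\varphi_r(K)-\lambda K\quad\text{for all }K.\tag{2}$$
Add to this list the tree $\{0\}$ and the star joining the hub to all of $X_r$. Let $\psi$ be the lower convex envelope of the points $(q(T),\operatorname{len}(T))$, and put $G_r=\frac83\psi$.

A tree other than $\{0\}$ has length above $\rho_r/3$, the star has length at most $d\rho_r$, and the breakpoints are integers. Hence all slopes of $\psi$ lie in $[\rho_r/(3n_r),\,d\rho_r]$.

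(a) Let $\Lambda$ be the slope of a piece of $\psi$ containing $K$, and take $\lambda$ in our list with $\lambda\le\Lambda<1.01\lambda$. By convexity and (2),
$$\psi(K)-\Lambda K\le\operatorname{len}(T_\lambda)-\Lambda q(T_\lambda)\le\frac\Lambda\lambda\bigl(\operatorname{len}(T_\lambda)-\lambda q(T_\lambda)\bigr)\le1.01\,\varphi_r(K)-\Lambda K.$$
This proves (a), since $\frac83\cdot1.01<2.7$.

(b) Write $K=(1-\theta)q(T)+\theta q(T')$ with $0<\theta\le1$, where $T$ and $T'$ define consecutive breakpoints and $q(T)<q(T')$. Let $\ell$ and $\ell'$ be their lengths. A first candidate walk goes around $T'$ and has length $2\ell'$.

For a second candidate, view that closed walk as a circle and mark one visit of each destination of $T'\setminus T$. A uniformly random arc of length $2\theta\ell'$ contains each mark with probability $\theta$. So some arc of this length, which we may take to start at a mark, carries a marked quantity at least $\theta(q(T')-q(T))=K-q(T)$. Go around $T$, move from the hub to the start of this arc, and follow the arc. This walk has length at most $2(\ell+\theta\ell')+\rho_r$.

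Put $\mu=\min(\ell',\ell+\theta\ell')$. Then
$$\psi(K)=(1-\theta)(\ell+\theta\ell')+\theta^2\ell'\ge(1-\theta+\theta^2)\mu\ge\tfrac34\mu.$$
The shorter candidate has length at most $2\mu+\rho_r\le G_r(K)+\rho_r$. ∎

### 3.3 Cutting a Ring into Blocks

An order on $X_r$ defines a sequence of $n_r$ units, in which destination $i$ is repeated $q(i)$ times. A **block** is a nonempty interval of this sequence. Let $P_r(K)$ be the length of the path from the hub through the first $K$ units.

Suppose that these $K$ units are cut into $s\ge1$ blocks, and that both ends of each block are joined to the hub. The first joining edge is already counted in $P_r(K)$. The resulting loops therefore have total length at most
$$P_r(K)+(2s-1)\rho_r.\tag{3}$$
A vehicle that receives blocks from several rings follows their loops in increasing order of $r$ and skips the intermediate visits to the hub.

## 4 Solving the Assignment Layer

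### 4.1 Tables

Fix a second offset $\tau$ and round every positive weight up to its grid. Let $u_1<\dots<u_p$ be the rounded values, and put $u_0=0$. **Class** $j$ consists of the vehicles with rounded weight $u_j$; class $0$ may be empty. Let $C_j$ be the total capacity of class $j$. For a vehicle $v$ of class $j$,
$$u_1+\dots+u_j\le S_\tau(w_v).\tag{4}$$

Sort each class by nonincreasing capacity. Let $N_j$ be the piecewise linear function on $[0,C_j]$ that maps the total capacity of the first $a$ vehicles to $a$, for $a=0,1,\dots$. It is increasing and convex. Carrying $x$ units in class $j$ requires at least $N_j(x)$ vehicles, and the first $\lceil N_j(x)\rceil$ suffice.

A **table** is an integer array $M(j,r)$, for $0\le j\le p+1$ and $1\le r\le m+1$, with boundary values
$$M(0,r)=n_r+\dots+n_m,\qquad M(p+1,r)=0,\qquad M(j,m+1)=0,$$
such that, for $0\le j\le p$ and $1\le r\le m$,
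$$A(j,r):=M(j,r)-M(j+1,r)\in[0,C_j],\qquad B(j,r):=M(j,r)-M(j,r+1)\in[0,n_r].$$
In particular, $M$ is nonnegative and nonincreasing in both indices. Let $\chi(j,r)$ be $1$ if $M(j,r)>0$ and $0$ otherwise. The **value** of the table is
$$\Phi(M)=\sum_{j=1}^p\sum_{r=1}^m\Bigl[u_j\,G_r(B(j,r))+2\rho_ru_j\,N_j(A(j,r))+2\rho_r(u_j+u_{j-1})\,\chi(j,r)\Bigr].$$

The entry $M(j,r)$ stands for the quantity delivered in rings $\ge r$ by classes $\ge j$. The three terms pay for travel inside a ring, for trips out to the ring, and for rounding.

A table that really has this meaning also satisfies $A(j,r)\ge A(j,r+1)$. We deliberately leave out this constraint. Without it, tables are closed under entrywise minimum and maximum, which lets us minimize $\Phi$ exactly. Lemma 5 repairs the omission.

### 4.2 From Routings to Tables

**Lemma 4.** *Let $R^*$ be a complete split routing and $L_v=\operatorname{len}(R^*_v)$. There is a table $M$ with*
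$$\Phi(M)\le\sum_v S_\tau(w_v)\bigl(5.4\,L_v+4\,S_\sigma(L_v/2)\bigr).$$

*Proof.* Let $M(j,r)$ be the quantity that $R^*$ delivers in rings $\ge r$ with classes $\ge j$. Then $A(j,r)$ is the quantity delivered by class $j$ in rings $\ge r$, and $B(j,r)$ is the quantity delivered in ring $r$ by classes $\ge j$. So $M$ is a table.

Let $j(v)$ be the class of $v$. Lemmas 2 and 3(a) give
$$\sum_rG_r(B(j,r))\le5.4\sum_{v:\,j(v)\ge j}L_v.$$
Multiply by $u_j$, sum over $j$, and apply (4). The first terms of $\Phi$ total at most $5.4\sum_vS_\tau(w_v)L_v$.

Let $r(v)$ be the outermost ring visited by $v$, or $0$ if $v$ is unused. Then $N_j(A(j,r))$ is at most the number of vehicles with $j(v)=j$ and $r(v)\ge r$. Likewise, $\chi(j,r)$ is at most the number with $j(v)\ge j$ and $r(v)\ge r$. Charge the remaining terms of $\Phi$ to these vehicles. Vehicle $v$ receives at most
$$\sum_{r\le r(v)}2\rho_r\Bigl(u_{j(v)}+\sum_{j=1}^{j(v)}(u_j+u_{j-1})\Bigr)=4\sum_{r\le r(v)}\rho_r\sum_{j=1}^{j(v)}u_j\le4\,S_\sigma(L_v/2)\,S_\tau(w_v),$$
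by (1) and (4). ∎

### 4.3 From Tables to Routings

For a table $M$, put
$$\bar A(j,r)=\max_{r'\ge r}A(j,r'),\qquad\bar B(j,r)=\max_{j'\ge j}B(j',r).$$
We first find the quantity $z(j,r)$ that class $j$ will deliver in ring $r$.

**Lemma 5.** *Given a table, we can compute in polynomial time integers $z(j,r)\ge0$ such that, for all $0\le j\le p$ and $1\le r\le m$,*
$$\sum_{j'=0}^pz(j',r)=n_r,\qquad\sum_{r'\ge r}z(j,r')\le\bar A(j,r),\qquad\sum_{j'\ge j}z(j',r)\le\bar B(j,r).$$

*Proof.* Build a network with three kinds of arcs.

- Each ring $r$ has a chain $\text{source}\to\beta_{0,r}\to\dots\to\beta_{p,r}$. The arc entering $\beta_{j,r}$ has capacity $\bar B(j,r)$.
- Each class $j$ has a chain $\alpha_{j,m}\to\dots\to\alpha_{j,1}\to\text{sink}$. The arc leaving $\alpha_{j,r}$ has capacity $\bar A(j,r)$.
- Each pair $(j,r)$ has an arc $\beta_{j,r}\to\alpha_{j,r}$ of infinite capacity.

Since $\bar B(0,r)=n_r$, an integral flow of value $n$ gives the required numbers on the arcs of the third kind. It remains to show that every finite cut has capacity at least $n$.

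Fix such a cut and walk through the table from position $(0,1)$. At $(j,r)$, either $\beta_{j,r}$ is on the sink side or $\alpha_{j,r}$ is on the source side.

- If $\beta_{j,r}$ is on the sink side, the cut contains the arc entering $\beta_{j',r}$ for some $j'\le j$. Its capacity is $\bar B(j',r)\ge B(j,r)$. Move to $(j,r+1)$, which lowers $M$ by $B(j,r)$.
- Otherwise, the cut contains the arc leaving $\alpha_{j,r'}$ for some $r'\le r$. Its capacity is $\bar A(j,r')\ge A(j,r)$. Move to $(j+1,r)$, which lowers $M$ by $A(j,r)$.

Stop when $j=p+1$ or $r=m+1$. The value of $M$ has then fallen from $n$ to $0$. Each fall is paid for by an arc of the cut, and no chain pays twice. ∎

**Lemma 6.** *Given a table $M$, we can compute in polynomial time a complete split routing $R$ with $W(R)\le\Phi(M)$.*

*Proof.* Take $z$ from Lemma 5.

*Loading the vehicles.* Fill the vehicles of class $j$ one after another, largest first. Load the $z(j,m)$ units of ring $m$, then the $z(j,m-1)$ units of ring $m-1$, and so on. Everything fits, because $\bar A(j,1)\le C_j$. So far we have only fixed how many units of each ring each vehicle takes.

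Let $s(j,r)$ be the number of vehicles of class $j$ that take units of ring $r$. We claim that, for $j\ge1$,
$$\sum_r\rho_r\,s(j,r)\le\sum_r\rho_r\bigl(N_j(A(j,r))+\chi(j,r)\bigr).\tag{5}$$
Put $Z_r=\sum_{r'\ge r}z(j,r')$ and $\nu_r=\max(\lceil N_j(Z_r)\rceil-1,0)$, with $\nu_{m+1}=0$. The vehicles that take units of ring $r$ have ranks between $\nu_{r+1}+1$ and $\nu_r+1$. If $Z_r>0$, then $A(j,r')>0$ for some $r'\ge r$, so $M(j,r)\ge M(j,r')>0$. Hence
$$s(j,r)\le\nu_r-\nu_{r+1}+\chi(j,r),$$
and this is also true when $Z_r=0$. Moreover,
$$\nu_r\le N_j(\bar A(j,r))\le\sum_{r'\ge r}N_j(A(j,r')).$$
With $\rho_0=0$, summation by parts gives
$$\sum_r\rho_r(\nu_r-\nu_{r+1})=\sum_r(\rho_r-\rho_{r-1})\,\nu_r\le\sum_{r'}\rho_{r'}N_j(A(j,r')),$$
which proves (5).

*Choosing the destinations.* In ring $r$, concatenate the walks $\Gamma_r(B(j,r))$ for $j=p,p-1,\dots,1$. Skip the indices with $B(j,r)=0$, and return to the hub between two walks. Order $X_r$ by first visit, with unvisited destinations last. The vehicles now take consecutive blocks of the sizes fixed above, in decreasing order of class. By Section 3.3, this defines a complete split routing $R$.

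*Bounding the length.* For $j\ge1$, let $L(j,r)$ be the total length of the loops of classes $\ge j$ in ring $r$. These classes take the first $K=\sum_{j'\ge j}z(j',r)$ units.

Suppose that $K>0$. Since $K\le\bar B(j,r)$, the walks of index at least $j$ visit a quantity at least $K$. They come first in the concatenation, so they visit the first $K$ units. As $B(j',r)>0$ implies $\chi(j',r)=1$, Lemma 3(b) gives
$$P_r(K)\le\sum_{j'\ge j}\bigl(G_r(B(j',r))+2\rho_r\chi(j',r)\bigr)-\rho_r.$$
By (3) and $\chi(j,r)\le1$,
$$L(j,r)\le\sum_{j'\ge j}\bigl(G_r(B(j',r))+2\rho_r\,s(j',r)\bigr)+2\rho_r\sum_{j'>j}\chi(j',r).$$
This also holds when $K=0$. Since weights were rounded up,
$$W(R)\le\sum_{j=1}^p(u_j-u_{j-1})\sum_rL(j,r)\le\sum_{j=1}^p\sum_r\Bigl[u_jG_r(B(j,r))+2\rho_ru_j\,s(j,r)+2\rho_ru_{j-1}\chi(j,r)\Bigr].$$
By (5), the right side is at most $\Phi(M)$. ∎

### 4.4 Finding the Best Table

**Lemma 7.** *If a table exists, one of minimum value can be computed in polynomial time.*

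*Proof.* The support of a table is the set of cells $(j,r)\in[p]\times[m]$ with $M(j,r)>0$. Write
$$\Phi(M)=\Psi(M)+c(\operatorname{supp}M),$$
where $c(Y)=\sum_{(j,r)\in Y}2\rho_r(u_j+u_{j-1})$, and $\Psi$ is a sum of convex functions of differences of two entries.

For real numbers $a,b,a',b'$, consider the two numbers $\max(a,a')-\max(b,b')$ and $\min(a,a')-\min(b,b')$. They lie between $a-b$ and $a'-b'$ and have the same sum as these. Hence the entrywise maximum $M\vee M'$ and minimum $M\wedge M'$ of two tables are tables, and by convexity
$$\Psi(M\vee M')+\Psi(M\wedge M')\le\Psi(M)+\Psi(M').\tag{6}$$

Next, integrality costs nothing. Given a table with real entries, replace every entry $x$ by $\lfloor x+\theta\rfloor$, for a single $\theta$ uniform in $[0,1)$. Integer entries are unchanged. Each difference is rounded up or down to an adjacent integer and keeps its expectation. The result is thus a table. Since $G_r$ and $N_j$ are linear between consecutive integers, the expectation of $\Psi$ is unchanged. There are only polynomially many outcomes, so we can take the best one.

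By closure under minimum, there is an entrywise least table. Its support $Y_0$ is contained in the support of every table. We find it by minimizing the sum of the entries with a linear program and rounding down. For sets of cells $Y\supseteq Y_0$, define
$$f(Y)=c(Y)+\min\{\Psi(M):M\text{ is a table and }\operatorname{supp}M\subseteq Y\}.$$
A linear program followed by the rounding above evaluates $f(Y)$ and returns a minimizing table.

If $M$ and $M'$ are minimizers for $Y$ and $Y'$, then $M\vee M'$ is supported in $Y\cup Y'$ and $M\wedge M'$ in $Y\cap Y'$. So (6) shows that $f$ is submodular. A submodular function given by an evaluation oracle can be minimized in polynomial time [11]; here the ground set consists of the cells outside $Y_0$.

Every table satisfies $f(\operatorname{supp}M)\le\Phi(M)$, and the minimizing table for $Y$ has value at most $f(Y)$. The minimizing table for an optimal $Y$ therefore minimizes $\Phi$. ∎

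The full algorithm adds the dummy vehicle and checks that the total capacity is at least $n$. For every pair $(\sigma,\tau)\in\Sigma^2$, it computes the prices, finds a best table, and converts it by Lemma 6. It returns the best result, without the dummy vehicle.

**Theorem 1.** *Given weights $w_v\ge0$ and an integer $k\ge0$, the algorithm runs in deterministic polynomial time. If some split routing $R^*$ has $\operatorname{Oq}(R^*)\le k$, it returns a split routing $R$ with*
$$\operatorname{Oq}(R)\le k\qquad\text{and}\qquad W(R)\le30\,W(R^*).$$

*Proof.* Complete $R^*$ with the dummy vehicle, and draw $\sigma$ and $\tau$ independently as in Lemma 1. By Lemmas 4, 6 and 7, the routing computed for $(\sigma,\tau)$ has expected weighted length at most
$$\sum_v2.75\,w_v\,(5.4+2\cdot2.75)\,L_v=29.975\,W(R^*).$$
The best pair does at least as well. ∎

## 5 Results for Demand Selection

### 5.1 Approximating MFVA

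Packages are unsplittable in MFVA. We remove the splits with the forest rounding of Lenstra, Shmoys and Tardos [16].

**Theorem 2.** *Let $k^*$ be the optimal omitted quantity of an MFVA instance. In polynomial time, we can compute a routing $R$ for the capacities $Cap_v+q_{\max}-1$ such that*
$$\operatorname{Oq}(R)\le k^*\qquad\text{and}\qquad\operatorname{em}(R)\le30\,Q.$$
*Moreover, let $k$ and $Q,Q'>0$ be given such that some routing has $\operatorname{Oq}\le k$, $\operatorname{em}\le Q$ and $\operatorname{cost}\le Q'$. For the same enlarged capacities, we can compute one with $\operatorname{Oq}\le k$, $\operatorname{em}\le60\,Q$ and $\operatorname{cost}\le60\,Q'$.*

*Proof.* Call $k$ good if Theorem 1, with $w_v=Ef_v$, returns a split routing of emission at most $30Q$. Every $k\ge k^*$ is good. Binary search on $\{0,\dots,n\}$ finds a good $k$ such that $k=0$ or $k-1$ is not good, and then $k\le k^*$. For the second statement, use the weights $w_v=Ef_v/Q+Cf_v/Q'$. The given routing has $W\le2$, so the computed one has $W\le60$.

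To remove the splits, consider the bipartite graph joining each vehicle, including the dummy, to the destinations it serves. While there is a cycle, alternately raise and lower the amounts along it until one becomes zero. This preserves integrality, loads and delivered quantities, and ends with a forest.

Root each component at a vehicle, choosing the dummy if it is present. A destination without children is already served by a single vehicle. Give every other destination entirely to one of its children.

Routes only lose destinations. A vehicle gains load only at its parent, where it already delivered at least one unit, so it gains at most $q_{\max}-1$. The dummy has no parent and gains nothing. ∎

### 5.2 One Master Route for All Fleets

The orders used in Lemma 6 depend on the table. We now build orders that depend only on $D$ and $q$.

Fix any offset $\sigma$. In ring $r$, for $s=1,2,\dots$, let $K_s$ be the largest integer $K\le n_r$ with $G_r(K)+2\rho_r\le2^{s+1}\rho_r$. Concatenate the walks $\Gamma_r(K_s)$ through the hub, skipping those with $K_s=0$, until $K_s=n_r$. This takes $O(\log d)$ steps. Order $X_r$ by first visit. The **master route** $H$ visits $X_1,\dots,X_m$ in turn, each in this order.

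**Theorem 3.** *For every fleet, all weights $w_v\ge0$ and every split routing $R$, we can compute in polynomial time a split routing $R'$ with the same loads such that every $R'_v$ is a subroute of $H$ and $W(R')\le31\,W(R)$.*

*Proof.* For $1\le K\le n_r$, let $s$ be the least index with $K_s\ge K$. Then $2^s\rho_r\le G_r(K)+2\rho_r$. This is trivial for $s=1$ and follows from minimality otherwise. Therefore
$$P_r(K)\le\sum_{t=1}^s2^{t+1}\rho_r-\rho_r=(2^{s+2}-5)\rho_r\le4G_r(K)+3\rho_r.$$

Sort the vehicles by nonincreasing weight. In each ring, let them take consecutive blocks in this order, each with as many units as it delivers there in $R$. The resulting routes are subroutes of $H$.

Consider an initial segment of the sorted fleet, with total length $L$ in $R$. Suppose that $s_r$ of its vehicles serve ring $r$ and deliver $x_r$ units there. By (3), its total length in $R'$ is at most
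$$\sum_{r:\,x_r>0}\bigl(4G_r(x_r)+(2s_r+2)\rho_r\bigr)\le4\sum_rG_r(x_r)+4\sum_rs_r\rho_r.$$
Lemmas 2 and 3(a) give $\sum_rG_r(x_r)\le5.4L$. Inequality (1) and Lemma 1 give $\sum_rs_r\rho_r\le2.25L$. The total is at most $30.6L$. Since $W$ is a nonnegative combination of the lengths of initial segments, the theorem follows. ∎

In $R'$, the omitted units form a suffix of each ring. Up to a constant factor, selecting demands thus amounts to choosing one cutoff per ring in a fixed priority list.

## 6 Discussion

The two layers of [19] can be separated at a constant loss. The routing layer only has to supply one convex function per ring, together with the walks that realize it. The table problem left to the assignment layer can then be solved exactly.

The constants are not optimized, and we have not evaluated the algorithm experimentally. Unless P = NP, the best polynomial-time quota factor lies between $123/122$ and $30$. We also leave open whether a constant ratio is possible with fixed costs per vehicle or with several hubs.

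## A Limits on What Can Be Guaranteed

### A.1 Both Relaxations Are Needed

**Proposition 1.** *Unless P = NP, no polynomial-time algorithm approximates the omitted quantity of MFVA within any finite factor under either of the following requirements:*

*(i) its emission is at most $\gamma Q$ for a fixed $1\le\gamma<123/122$, even for unit demands;*

*(ii) it respects all capacities for general demands, whatever its emission.*

*Proof.* Such an algorithm omits nothing when $k^*=0$. For (i), take one vehicle of capacity $d$ and emission factor 1, with integer distances. Binary search on $Q$ then gives a $\gamma$-approximation for metric TSP, which is NP-hard [15]. For (ii), take two vehicles of capacity $n/2$ and emission factor 0. Then $k^*=0$ exactly when the quantities form a positive instance of PARTITION. ∎

### A.2 A Larger Quota Does Not Rescue SHORTCUT

We change the base in the example of [19, Appendix A.2]. Fix $\gamma\ge1$, $d\ge2$ and $b>\gamma(d-1)$. Put unit demands on a half-line at distances $b,b^2,\dots,b^d$ from the hub. Take $d$ vehicles of capacity 1 with emission factors $b^{-1},\dots,b^{-d}$, and let $Q=2(d-1)/b$.

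Sending vehicle $i+1$ to destination $i$ meets the quota and omits one package. By the rearrangement inequality, the complete routing of least emission sends vehicle $i$ to destination $i$. Each of its routes emits $2>\gamma Q$. Started from this routing, SHORTCUT must omit every package, even with quota $\gamma Q$.

## B Packages That Do Not Fit in Every Vehicle

The additive term $q_{\max}-1$ is weak when some vehicles are much smaller than some packages. The next theorem needs no assumption on the sizes. Applied with a dummy vehicle and the binary search of Theorem 2, it gives an MFVA solution that omits at most $(2+O(\varepsilon))k^*$ and emits $O(\varepsilon^{-2})Q$.

We use the rounding theorem of Shmoys and Tardos [21]. A fractional assignment of jobs to machines can be rounded in polynomial time, within its support and without increasing a given linear cost, so that each load grows by at most the largest job fractionally assigned to that machine.

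**Theorem 4.** *Let $0<\varepsilon\le1/2$. If a complete routing $R^*$ exists, we can compute in polynomial time a complete routing $R$ for the capacities $(2+O(\varepsilon))Cap_v$ with $W(R)=O(\varepsilon^{-2})\,W(R^*)$.*

*Proof.* Use the classes of Section 4.1 with any offset. Take variables $x_{iv}\ge0$ for the pairs with $q(i)\le Cap_v$, and an edge vector $y^j\ge0$ for each $j\in[p]$. Minimize
$$\sum_{j=1}^pu_j\,D\cdot y^j+\sum_{i,v}2u_{j(v)}D[0,i]\,\frac{q(i)}{Cap_v}\,x_{iv}$$
subject to $\sum_vx_{iv}=1$, $\sum_iq(i)x_{iv}\le Cap_v$, and
$$y^j(\delta(U))\ge2\sum_{v:\,j(v)\ge j}x_{iv}\qquad\text{for }j\in[p]\text{ and }i\in U\subseteq[d].$$
Here $\delta(U)$ is the set of edges leaving $U$, and these constraints are separated by minimum cuts. Call the second sum of the objective the radial cost. Letting $y^j$ count the edges used by classes $\ge j$ in $R^*$ shows that the optimum is at most $(4.5+3)W(R^*)$.

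*Assigning the packages.* For each $i$, let $j_i$ be the largest $j\ge0$ such that $i$ has mass at least $\varepsilon$ on classes $\ge j$. Delete its mass on classes above $j_i$ and rescale the rest, by a factor of at most $1/(1-\varepsilon)$. Round with respect to the radial cost. This gives an assignment $a$ with loads $(2+O(\varepsilon))Cap_v$ and radial cost $O(W(R^*))$.

A package assigned to class $j\ge1$ has $j_i\ge j$. So $y^j/(2\varepsilon)$ satisfies the Steiner tree cut constraints for these packages and the hub. The algorithm of [9] finds a tree of at most twice this fractional cost. Doubling it gives a route $H_j$ through these packages of length at most $2D\cdot y^j/\varepsilon$.

Vehicles of class 0 keep their packages at no cost. For the other packages, put $s_i=q(i)/Cap_{a(i)}$. If $s_i>\varepsilon^2$, vehicle $a(i)$ serves $i$ by a round trip. These trips cost at most $\varepsilon^{-2}$ times the radial cost.

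*Grouping the small packages.* Lay the remaining packages of class $j$ on a line as consecutive intervals of lengths $s_i$, in the order of $H_j$. As in tour partitioning [12], place marks at spacing $\varepsilon^2$ with a uniformly random shift, and start a new group at each marked package. Every group has $\sum s_i\le2\varepsilon^2$.

Package $i$ is marked with probability $s_i/\varepsilon^2$, and returning to the hub there adds at most $2D[0,i]$. So for some shift, found by enumeration, the loops through the groups have total length at most
$$\operatorname{len}(H_j)+\varepsilon^{-2}\sum_i2D[0,i]\,s_i.$$
Multiplied by $u_j$ and summed over $j$, this is $O(\varepsilon^{-2})W(R^*)$, whichever vehicles of class $j$ follow these loops.

*Assigning the groups.* Let $g$ be a group of total quantity $q(g)$. Call a vehicle $v$ of its class suitable if $q(g)\le2\varepsilon Cap_v$. If $i\in g$ and $a(i)$ is unsuitable, then $q(i)<s_i\,q(g)/(2\varepsilon)$. Such packages therefore total at most $\varepsilon q(g)$.

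Assign $g$ fractionally to its suitable vehicles, in proportion to the quantities of $g$ that $a$ gives them. Loads grow by a factor of at most $1/(1-\varepsilon)$. Rounding again gives each group to one vehicle and adds at most $2\varepsilon Cap_v$ to each load. Finally, each vehicle shortcuts its loops and round trips into one route. ∎
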